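\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{assumM}{MIX}
\newtheorem*{assumA}{A1}
\newtheorem*{assumB}{A2}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\theta^\star}
\newcommand{\bA}{\bar A}
\newcommand{\tA}{\tilde A}
\newcommand{\RR}{\bar\theta_n^{\mathsf{RR}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\gp}{\mathsf{g}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\Rtr}{R^{(\mathsf{tr})}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Sharp Dimension-Free Error Bounds for Stochastic Approximation\\ with Richardson-Romberg Extrapolation}
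\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Richardson-Romberg (RR) estimator built from two averaged stochastic approximation runs with constant step sizes $\alpha$ and $2\alpha$. For linear recursions driven by a uniformly ergodic Markov chain, Levin, Naumov and Samsonov bounded its $L^p$ error by a large multiple of the Gaussian term plus a remainder of order $n^{-3/4}$, up to logarithms. We determine this error from both sides. With $N$ averaged iterates, mixing time $\tau$ and $\alpha=(p\tau N)^{-1/2}$, the squared $L^p$ error differs from that of the limiting Gaussian vector by at most $C(p\tau/N)^{3/2}$, for all $2\le p\le cN/\tau$. Thus the leading constant is one, and the remainder in the $L^p$ error is of order $1/N$ unless the limiting covariance vanishes. The constants do not depend on the dimension, and the covariance may be singular. The recursion may be non-linear, and the noise may be non-Markovian and only polynomially mixing. A linear Markovian example shows that no admissible step size gives a better order in $N$ or $\tau$.
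\end{abstract}

\section{Introduction}
Stochastic approximation (SA) \cite{RM} finds the root $\ts\in\R^d$ of a function $h$ from noisy evaluations $F(\theta,Z_k)$. Given a step size $\alpha$, a deterministic starting point $\theta_0$ and a burn-in period $n_0<n$, the iterates and their Polyak-Ruppert average \cite{Ruppert,PJ} are
\begin{equation}\label{eq:sa}
\theta_k^{(\alpha)}=\theta_{k-1}^{(\alpha)}-\alpha F(\theta_{k-1}^{(\alpha)},Z_k),\qquad
\bar\theta_n^{(\alpha)}=\frac1N\sum_{k=n_0}^{n-1}\theta_k^{(\alpha)},\qquad N=n-n_0 .
\end{equation}
Linear SA (LSA) is the case $F(\theta,z)=A(z)\theta-b(z)$. Both dependence in the noise and curvature of $h$ give $\bar\theta_n^{(\alpha)}$ a bias of order $\alpha$. Richardson-Romberg extrapolation removes this term by combining two runs driven by the same observations:
\begin{equation}\label{eq:rr}
\RR=2\bar\theta_n^{(\alpha)}-\bar\theta_n^{(2\alpha)} .
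\end{equation}

The benchmark for $\RR-\ts$ is the vector $N^{-1/2}\Sigma_\infty^{1/2}G$. Here $G$ is standard Gaussian, and $\Sigma_\infty=\bA^{-1}\Sigma_\eps\bA^{-\top}$ is the asymptotically optimal covariance \cite{PJ,Fort}, defined in \eqref{eq:cov} below. For LSA driven by a uniformly geometrically ergodic chain with mixing time $\tmix$, Levin, Naumov and Samsonov \cite[Theorem~2]{LNS} proved that, with $n_0=n/2$,
\begin{equation}\label{eq:old}
\|\bA(\RR-\ts)\|_p\le 120e\sqrt{\frac{p\Tr\Sigma_\eps}{n}}
+\widetilde O\Big(\frac{p}{n^{3/4}}+\frac{p^{3/2}\alpha^{1/2}}{n^{1/2}}+\frac{p^{7/2}}{\alpha^{1/2}n}+p^{7/2}\alpha^{3/2}\Big)+\text{transient term}.
\end{equation}
The symbol $\widetilde O$ hides logarithms and powers of $\tmix$, and $\alpha$ is at most of order $\{p(1+\log d)\tmix\}^{-1}$. The choice $\alpha\asymp n^{-1/2}$ gives a remainder of order $n^{-3/4}$, up to logarithms.

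The leading term of \eqref{eq:old} is much larger than the benchmark. Hence \eqref{eq:old} does not say whether the moments of the RR error approach the Gaussian ones, or how fast. In addition, \cite{LNS} leaves the non-linear case for future work. We settle both points for the unmodified estimator \eqref{eq:rr}. Our contributions are the following.
\begin{itemize}
\item We prove a two-sided estimate of the $L^p$ error for every admissible step size (Theorem~\ref{thm:main}). For $\alpha=(p\tau N)^{-1/2}$, $n_0=N$ and $2\le p\le cN/\tau$, it gives
\[
\Big|\,\|\RR-\ts\|_p^2-\frac{\|\Sigma_\infty^{1/2}G\|_p^2}{N}\Big|\le C(1+|\theta_0-\ts|)^2\Big(\frac{p\tau}{N}\Big)^{3/2},
\]
where $\tau=2\tmix$ in the Markovian case. Neither the bound nor the step size condition involves $d$, a logarithm, or a lower bound on $\Sigma_\infty$. The result covers non-linear SA and non-Markovian noise with polynomial mixing.
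\item The main tool is a dimension-free comparison between the moments of a vector martingale and those of a Gaussian vector (Proposition~\ref{prop:compare}). It allows the conditional covariances to fluctuate slowly, as they do along an SA trajectory.
\item We prove matching lower bounds inside the model of \cite{LNS} (Proposition~\ref{prop:lower}). The excess mean-squared error can be of order $(\tau/N)^{3/2}$ or larger for all admissible step sizes. In a direction with zero asymptotic variance, the $L^p$ error can be of exact order $(p\tau/N)^{3/4}$.
\end{itemize}

\section{Related Work}
Finite-time bounds for averaged Markovian LSA with a leading term governed by $\Sigma_\infty$ appear in \cite{Mou,DMNS}. For independent noise, \cite{GP} bounds the mean-squared error of averaged stochastic gradient descent (SGD) with leading constant one and a second term of order $n^{-5/4}$. This corresponds to $n^{-3/4}$ in the $L^2$ norm.

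Bias expansions and their use for extrapolation were developed in \cite{DDB} for SGD, in \cite{HCX} for Markovian LSA, and in \cite{HZCX,AG} for non-linear Markovian SA. In particular, a residual bias of order $\alpha^2$ is known from \cite{HCX,AG}. High-order moment bounds for \eqref{eq:rr} were obtained in \cite{Shesh} for SGD with independent noise and in \cite{LNS} for Markovian LSA. These two papers are the closest to ours. Both give upper bounds with a remainder of order $n^{-3/4}$. A strong Gaussian approximation of extrapolated SGD with independent noise is given in \cite{KW}.

Quantitative central limit theorems offer another route to moment estimates. Zhang and Xie \cite{ZX} obtain the sharp Wasserstein-$p$ rate $n^{-1/4}$ for averaged non-linear Markovian SA with decreasing steps. It yields the exact leading constant, again with a remainder $n^{-3/4}$. Butyrin et al.\ \cite{BMNS} reach the rate $n^{-1/2}$ in convex distance for LSA with independent observations, where the bias is only transient. In both results the dimension is fixed and $\Sigma_\infty$ is positive definite. We share with them the idea of keeping the deterministic averaging weights inside the leading martingale.

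Several other ingredients are classical. These are the martingale decomposition of Gordin \cite{Gordin}, its use in SA \cite{BMP}, perturbed test functions \cite{Kushner}, and the Lindeberg method for martingales \cite{Bolt,DMR}. Rates for the convergence of moments of independent sums go back to von Bahr \cite{vB}.

\section{Notations}
We write $|\cdot|$ for the Euclidean norm and for the operator norm of linear and multilinear maps. For matrices, $|\cdot|_1$ is the trace norm and $\ip{H}{D}=\Tr(H^\top D)$. For a random vector, $\|X\|_p=(\E|X|^p)^{1/p}$. The total variation norm of a signed measure is the total mass of its absolute value, and $G\sim\mathcal N(0,\Id_d)$.

The sequence $(Z_k)_{k\ge1}$ takes values in a Polish space and is adapted to a filtration $(\mathcal F_k)_{k\ge0}$. We put $\E_k=\E[\,\cdot\mid\mathcal F_k]$. Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ are positive and depend only on the numbers $L,a,\kappa$ of A1 and A2 below. They never depend on $d,p,\tau,\alpha,n$ or $\theta_0$.

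\section{Bias of the SA Iterates}
We start with the assumption on the noise. It concerns only two-point distributions.

\begin{assumM}
There are a stationary sequence $(Z_k^\circ)_{k\ge0}$ with marginal $\pi$, a non-increasing function $\varphi$ with values in $[0,2]$, and an integer $\tau\ge1$ such that $\sum_{m\ge1}m\varphi(m)\le\tau^2$ and, almost surely, for all $k,l\ge0$ and $m\ge1$,
\[
\big\|\PP\big((Z_{k+m},Z_{k+m+l})\in\cdot\mid\mathcal F_k\big)-\PP\big((Z^\circ_0,Z^\circ_l)\in\cdot\big)\big\|_{\mathrm{TV}}\le\varphi(m).
\]
\end{assumM}
Splitting the sum at $m=\tau$ shows that $\sum_{m\ge1}\varphi(m)\le3\tau$. We set $h(\theta)=\pi(F(\theta,\cdot))$ and $\eps(z)=F(\ts,z)$.

\begin{assumA}
There is $L\ge1$ such that, for every $z$, we have $|\eps(z)|\le L$ and $F(\cdot,z)$ is $L$-Lipschitz. There are measurable symmetric $j$-linear maps $F_j(z)$, $j=1,2,3$, of norm at most $L$, such that
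\[
\Big|F(\ts+x,z)-\eps(z)-\sum_{j=1}^3F_j(z)[x^{\otimes j}]\Big|\le L|x|^4\qquad\text{for }|x|\le1 .
\]
\end{assumA}

\begin{assumB}
We have $h(\ts)=0$. There are $a>0$ and a symmetric matrix $Q$ with $\Id\preceq Q\preceq\kappa\Id$ such that $\ip{Qx}{h(\ts+x)}\ge a\ip{Qx}{x}$ for all $x\in\R^d$.
\end{assumB}

\begin{remark}\label{rem:contains}
The assumptions of \cite{LNS} are a special case. If a Markov kernel has $m$-step Dobrushin coefficient at most $4^{-\lfloor m/\tmix\rfloor}$, then MIX holds for every initial law, with $\varphi(m)=2\cdot4^{-\lfloor m/\tmix\rfloor}$ and $\tau=2\tmix$. For LSA with bounded $A$ and $\eps$, A1 holds with $F_2=F_3=0$. If $-\pi(A)$ is Hurwitz, A2 holds with $Q$ a multiple of the solution of the Lyapunov equation, and with the same $a$ as in \cite{LNS}. Beyond this setting, MIX covers every stationary uniformly mixing sequence with coefficients $O(m^{-r})$, $r>2$.
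\end{remark}

Put $\bA=\pi(F_1)$ and $\tA(z)=F_1(z)-\bA$. We call $f$ \emph{centered} if $\pi(f)=0$. For a bounded centered $f$, define
\[
\hat f_k=\sum_{j\ge1}\E_kf(Z_{k+j}),\qquad m_k(f)=f(Z_k)+\hat f_k-\hat f_{k-1}.
\]
Then $|\hat f_k|\le3\tau\sup|f|$, and the $m_k(f)$ are martingale differences. For $\R^d$-valued $f$, let
\begin{equation}\label{eq:cov}
\begin{gathered}
\Sigma(f)=\pi(ff^\top)+\sum_{l\ge1}\E\big[f(Z_0^\circ)f(Z_l^\circ)^\top+f(Z_l^\circ)f(Z_0^\circ)^\top\big],\\
\Sigma_\eps=\Sigma(\eps),\qquad\Sigma_\infty=\bA^{-1}\Sigma_\eps\bA^{-\top}.
\end{gathered}
\end{equation}
We write $x_k^{(\beta)}=\theta_k^{(\beta)}-\ts$. The first result controls a single iterate. For Markovian LSA it is \cite[Proposition~9]{DMNS} with the dimension factor removed.

\begin{proposition}\label{prop:last}
Assume A1, A2 and MIX. There is $c>0$ such that, if $q\ge2$ and $0<q\beta\tau\le c$, then
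\[
\|x_k^{(\beta)}\|_q\le C\big(e^{-a\beta k/2}|\theta_0-\ts|+\sqrt{q\beta\tau}\big)\qquad\text{for all }k\ge0 .
\]
\end{proposition}
\begin{proof}[Proof sketch]
After subtracting $\beta\hat\eps_k$, the conditional mean of the error contracts over a block of length proportional to $\tau$. The centered part is controlled by the $2$-smoothness of $L^q$. The full proof is in Appendix~\ref{app:last}.
\end{proof}

To describe the bias, we introduce a quadratic map $P$, a centered matrix-valued function $B$ and a vector $\Delta$:
\begin{gather*}
P(x)=\int_0^\infty\pi(F_2)\big[(e^{-t\bA}x)^{\otimes2}\big]\,dt,\qquad B(z)x=\tA(z)x-\nabla P(x)\eps(z),\\
\Delta=\bA^{-1}\Big\{\sum_{l\ge1}\E[B(Z_l^\circ)\eps(Z_0^\circ)]-\pi(P\circ\eps)\Big\}.
\end{gather*}
None of them depends on the step size. For LSA we have $P=0$, and $\Delta$ is the coefficient found in \cite{LNS}. From now on, $c_0=c_0(L,a,\kappa)\in(0,1)$ is a sufficiently small constant.

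\begin{proposition}\label{prop:expansion}
Assume A1, A2 and MIX. Let $p\ge2$, and suppose that
\begin{equation}\label{eq:regime}
p\alpha\tau\le c_0,\qquad\alpha N\ge1,\qquad e^{-a\alpha n_0/4}|\theta_0-\ts|\le\sqrt{p\alpha\tau}.
\end{equation}
Then, for $\beta\in\{\alpha,2\alpha\}$,
\begin{equation}\label{eq:expansion}
N\bA\big(\bar\theta_n^{(\beta)}-\ts-\beta\Delta\big)=\frac{x_{n_0}^{(\beta)}-x_n^{(\beta)}}{\beta}-\sum_{k=n_0+1}^n\big\{m_k(\eps)+m_k(B)x_{k-1}^{(\beta)}\big\}+\mathcal R,
\end{equation}
where $\|\mathcal R\|_p\le C\{p\tau+N(p\alpha\tau)^2\}$.
\end{proposition}
\begin{proof}[Proof sketch]
We expand $F$ to third order at $\ts$. Monomials with centered coefficients are summed by parts using $\hat f_k$. Monomials with constant coefficients are summed by parts using the Poisson equation of the flow $\dot x=-\bA x$. The full proof is in Appendix~\ref{app:expansion}.
\end{proof}

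\paragraph{Discussion.}
Take expectations in \eqref{eq:expansion} with $p=2$ and let $n\to\infty$. This gives
$\limsup_n|\E\bar\theta_n^{(\alpha)}-\ts-\alpha\Delta|\le C(\alpha\tau)^2$.
What matters below is that the order $\alpha^2$ holds in $L^p$ and in finite time. This order was conjectured in \cite{LNS}, where the corresponding term is $\alpha^{3/2}$ up to logarithms.

\section{Analysis of the Richardson-Romberg Procedure}
Applying the triangle inequality to \eqref{eq:expansion} gives a remainder of order $N^{-3/4}$ at best. To do better, we merge all its stochastic terms into one martingale and compare that martingale with a Gaussian vector. Its conditional covariance depends on the iterates, so it fluctuates on the long time scale $1/\alpha$. In the next statement such fluctuations are described by a corrector $D_i$, which may be large but has bounded increments.

\begin{proposition}\label{prop:compare}
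Let $p\ge2$ and $C_0\ge1$. Let $1\le K\le J\le2K$ be integers, and put $\iota_i=\mathbf 1\{i>J-K\}$. Let $(d_i)_{i=1}^J$ be $\R^d$-valued martingale differences for a filtration $(\mathcal G_i)_{i=0}^J$. Let $(D_i)_{i=0}^J$ be adapted symmetric matrices, and let $S\succeq0$ be deterministic. Define $e_i$ by
\begin{equation}\label{eq:corrector}
\E[d_id_i^\top\mid\mathcal G_{i-1}]=\iota_i\big(S+D_{i-1}-\E[D_i\mid\mathcal G_{i-1}]\big)+e_i .
\end{equation}
Suppose that $\Tr S$, $|d_i|$ and $|D_i-D_{i-1}|_1$ are at most $C_0$. Suppose also that, for some $R\ge\max(p,\sqrt{pK})$,
\[
|D_i|_1\le R,\qquad\big\||D_i|_1\big\|_p^2\le pR,\qquad\sum_{i=1}^J\big\||e_i|_1\big\|_{p/2}\le R .
\]
Then, with a constant $C$ depending only on $C_0$,
\[
\Big|\,\Big\|\sum_{i=1}^Jd_i\Big\|_p^2-K\|S^{1/2}G\|_p^2\Big|\le CpR .
\]
\end{proposition}
\begin{proof}[Proof sketch]
We replace the increments by Gaussian ones, one at a time, with two modifications of the usual scheme. First, the corrector is placed inside the power: the test function is $(|y|^2+\nu^2+\ip{H(y)}{D})^{p/2}$, where $H$ is the normalized Hessian of $(|y|^2+\nu^2)^{p/2}$. This keeps the dependence on $p$ sharp. Second, the Gaussian covariances are slightly inflated or deflated. The resulting signed term absorbs the third-order errors, so no lower bound on $S$ is needed. The full proof is in Appendix~\ref{app:compare}.
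\end{proof}

We can now state the main result. For a $d\times d$ matrix $U$, set
\begin{equation}\label{eq:quantities}
\begin{gathered}
\gp_p(U)=\frac{\|U\Sigma_\infty^{1/2}G\|_p}{\sqrt N},\qquad
\rr^2=\frac{p\tau}{N}\Big(p\alpha\tau+\frac1{\alpha N}\Big),\\
\Rtr=e^{-a\alpha n_0/4}\Big(|\theta_0-\ts|+\sqrt{p\tau/N}\Big).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:main}
Assume A1, A2 and MIX. Let $p\ge2$, $0<p\alpha\tau\le c_0$ and $0\le n_0\le n/2$. Then, for every matrix $U$ with $|U|\le1$,
\begin{equation}\label{eq:main}
\Big|\,\|U(\RR-\ts)\|_p-\gp_p(U)\Big|\le C\Big\{\frac{\rr^2}{\rr+\gp_p(U)}+(p\alpha\tau)^2+\Rtr\Big\}.
\end{equation}
\end{theorem}
\begin{proof}[Proof sketch]
The terms $\beta\Delta$ of \eqref{eq:expansion} cancel in \eqref{eq:rr}. We write the two boundary terms as weighted sums of the $m_k(\eps)$, and group the resulting martingale into blocks of length $\tau$. The conditional covariance of a block has a fast part, due to the noise, and a slow part, which is linear in the iterates. The corrector of the fast part is bounded. The corrector of the slow part is $(\alpha\tau)^{-1}$ times a linear function of the truncated iterates. Proposition~\ref{prop:compare} then applies with $R\asymp pN\alpha+(\alpha\tau)^{-1}$. The full proof is in Appendix~\ref{app:main}.
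\end{proof}

The step size $\alpha=(p\tau N)^{-1/2}$ minimizes $\rr$. The next two corollaries use it, and are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:opt}
Assume A1, A2 and MIX. Let $p\ge2$, $n_0=N$, $\alpha=(p\tau N)^{-1/2}$ and $\lambda:=p\tau/N\le c_0^2$. Put $M=1+|\theta_0-\ts|$. Then, for $|U|\le1$,
\begin{align}
\Big|\,\|U(\RR-\ts)\|_p^2-\gp_p(U)^2\Big|&\le CM^2\lambda^{3/2},\label{eq:squared}\\
\Big|\,\|U(\RR-\ts)\|_p-\gp_p(U)\Big|&\le CM\min\Big\{\lambda^{3/4},\ \lambda\sqrt{\tau/|U\Sigma_\infty U^\top|}\Big\}.\label{eq:min}
\end{align}
\end{corollary}

\begin{corollary}\label{cor:hp}
In Corollary~\ref{cor:opt}, take $p=2\log(2/\delta)$ with $\delta\in(0,1/2]$. Let $|u|=1$ and $\sigma_u^2=u^\top\Sigma_\infty u$. Each of the following bounds holds with probability at least $1-\delta$:
\begin{align*}
|\ip{u}{\RR-\ts}|&\le\sigma_u\sqrt{\frac{2\log(2/\delta)}{N}}+CM\min\big\{\lambda^{3/4},\ \lambda\sqrt\tau/\sigma_u\big\},\\
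|\RR-\ts|&\le\sqrt{\frac{e\{\Tr\Sigma_\infty+2|\Sigma_\infty|\log(2/\delta)\}}{N}}+CM\min\big\{\lambda^{3/4},\ \lambda\sqrt{\tau/|\Sigma_\infty|}\big\}.
\end{align*}
\end{corollary}

\paragraph{Discussion.}
To compare with \eqref{eq:old}, take $U=\bA/L$ and $n_0=n/2$. The leading term for $\bA(\RR-\ts)$ becomes
\[
N^{-1/2}\|\Sigma_\eps^{1/2}G\|_p\le\sqrt{2(\Tr\Sigma_\eps+(p-2)|\Sigma_\eps|)/n},
\]
so $p$ multiplies the operator norm and no longer the trace. The crude bound $\rr\le p\tau\sqrt{\alpha/N}+\sqrt{p\tau/\alpha}/N$ already improves the second and third remainder terms of \eqref{eq:old}. The fourth is replaced by $(p\alpha\tau)^2$. The first has no counterpart. The factor $\rr/(\rr+\gp_p(U))$ then lowers the optimized remainder from $N^{-3/4}$ to $N^{-1}$. On the other hand, \cite{LNS} gives explicit constants, whereas we do not track how $C$ and $c_0$ depend on $L,a,\kappa$.

It is not necessary to discard half of the sample. For $n\ge Cp\tau$, one may take $\alpha=(p\tau n)^{-1/2}$ and $n_0=\lceil4(a\alpha)^{-1}\log(n/(p\tau))\rceil$ in Theorem~\ref{thm:main}. Then $N$ can be replaced by $n$ in $\gp_p(U)$ at an extra cost of $C(p\tau/n)\log(n/(p\tau))$.

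\section{Tightness of the Bounds}
In \cite{LNS} the order of the remainder is examined numerically. Here we give an example for which it can be proved.

Fix an integer $\ell\ge1$. Let $Z_k=(\xi_k,\zeta_k)$ be the stationary Markov chain on $\{-1,1\}^2$ which, at each step, is redrawn uniformly with probability $1/\ell$ and otherwise stays in place. One can take $\tmix=2\ell$, so MIX holds with $\tau=4\ell$. For $y\in\R^3$ and $t\in[0,1]$, put
\[
F(y,(\xi,\zeta))=(y_1+\xi,\ 2y_2+2\xi,\ y_3+\zeta y_1),\qquad U_ty=\tfrac12(ty_1,\ y_1-y_2,\ y_3).
\]
This is an LSA problem with $\ts=0$, $L=3$ and $a=\kappa=1$. Its covariance is $\Sigma_\infty=(2\ell-1)vv^\top$ with $v=(1,1,0)^\top$. In particular, $\gp_p(U_0)=0$.

\begin{proposition}\label{prop:lower}
There are absolute constants $c,t_0>0$ with the following property. In the example above, let $\theta_0=0$, $p\ge2$, $p\alpha\tau\le c$ and $\alpha N\ge8$. Then, for every $n_0\ge0$ and $t\in[0,t_0]$,
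\begin{align}
\|U_0\RR\|_p^2&\ge c\,\frac\tau N\Big(\alpha\tau+\frac p{\alpha N}\Big),\label{eq:lower1}\\
\|U_t\RR\|_2^2-\gp_2(U_t)^2&\ge c\,\frac\tau N\Big(\alpha\tau+\frac1{\alpha N}\Big)\ge2c\Big(\frac\tau N\Big)^{3/2}.\label{eq:lower2}
\end{align}
\end{proposition}

The proof is in Appendix~\ref{app:lower}. By \eqref{eq:lower2}, for $p=2$ the first term of \eqref{eq:main} is attained for all these step sizes, and for every value of $\gp_2(U)$ between zero and a multiple of $\sqrt{\tau/N}$. Since $U_{t_0}$ is invertible, a fixed change of variables gives the same conclusion with $U=\Id$. By \eqref{eq:lower1}, the bound \eqref{eq:squared} is attained simultaneously in $p$, $\tau$ and $N$.

Step sizes with $\alpha N<8$ do not help. Indeed, if $\theta_0=(1,0,0)^\top$ and $n_0\le n/2$, the first coordinate of $\E\RR$ is then at least $(1-\alpha)^n\ge c$. We do not claim that the powers of $p$ in \eqref{eq:main} are optimal for step sizes larger than that of Corollary~\ref{cor:opt}.

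\section{Conclusion}
The $L^p$ error of the RR estimator matches its Gaussian benchmark up to $(p\tau/N)^{3/2}$ in the squared norm, uniformly in the dimension and in the limiting covariance, and this order is attained. This sharpens the main theorem of \cite{LNS} and extends it to non-linear recursions and non-Markovian noise. The other extension proposed in \cite{LNS}, to noise whose law depends on the iterate, is not covered here.

\appendix

\section{Notations and technical lemmas}\label{app:tech}
We use the following inequality of Rio \cite[Proposition~2.1]{Rio}: if $q\ge2$, $X,Y\in L^q$ and $\E[Y\mid X]=0$, then
\begin{equation}\label{eq:rio}
\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2 .
\end{equation}
It is stated there for real variables. It extends to any Euclidean space by applying it to $\ip GX$ and $\ip GY$, with $G$ independent of $(X,Y)$. For $S\succeq0$ and $p\ge2$ we also have, with an absolute constant $c$,
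\begin{equation}\label{eq:gauss}
c(\Tr S+p|S|)\le\|S^{1/2}G\|_p^2\le\Tr S+(p-2)|S| .
\end{equation}
The lower bound follows from the second moment and from projection on a top eigenvector. The upper bound follows from Gaussian integration by parts and H\"older's inequality.

Let $|x|_Q^2=\ip{Qx}{x}$. Letting $x\to0$ along rays in A2 gives $\ip{Qx}{\bA x}\ge a|x|_Q^2$. Hence, with $\Gamma_\beta=\Id-\beta\bA$ and $\beta\le a/(\kappa L^2)$,
\begin{equation}\label{eq:stab}
|e^{-t\bA}|\le\sqrt\kappa\,e^{-at},\qquad|\bA^{-1}|\le\sqrt\kappa/a,\qquad|\Gamma_\beta^k|\le\sqrt\kappa\,e^{-a\beta k/2}.
\end{equation}
Since $F$ is Lipschitz, the remainder of its expansion at $\ts$ after order $j\in\{0,1,2,3\}$ is $O(|x|^{j+1})$ on all of $\R^d$.

An adapted sequence $(b_k)$ in a finite-dimensional normed space is called \emph{balanced} if, almost surely, $|b_k|\le C$ and $\sum_{j\ge1}|\E_kb_{k+j}|\le C\tau$ for all $k$. We then put $\hat b_k=\sum_{j\ge1}\E_kb_{k+j}$ and $m_k(b)=b_k+\hat b_k-\hat b_{k-1}$. The $m_k(b)$ are martingale differences. A sequence is \emph{regular} if it is a balanced sequence plus a constant of norm at most $C$, called its mean. By MIX, $g(Z_k)$ is regular with mean $\pi(g)$ whenever $|g|\le C$. Below, $\star$ denotes any bilinear product with $|x\star y|\le|x||y|$.

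\begin{lemma}\label{lem:second}
Assume MIX, and let $f$ be bounded and centered.
\begin{enumerate}
\item[(a)] If $|f|,|g|\le C$, then $\tau^{-1}\hat f_k\star g(Z_k)$ is regular with mean $\tau^{-1}\sum_{l\ge1}\E[f(Z_l^\circ)\star g(Z_0^\circ)]$.
\item[(b)] If $f$ is $\R^d$-valued, there are adapted symmetric matrices $V_k(f)$, quadratic in $f$, such that
\[
\E_{k-1}[m_k(f)m_k(f)^\top]=\Sigma(f)+V_{k-1}(f)-\E_{k-1}V_k(f).
\]
Moreover, $|\Sigma(f)|_1\le C\tau\sup|f|^2$ and $|V_k(f)|_1\le C\tau^2\sup|f|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $|f|,|g|\le1$.

(a) Put $\psi_{j,l}=f(Z_{j+l})\star g(Z_j)$ and $\psi_l^\circ=\E[f(Z_l^\circ)\star g(Z_0^\circ)]$. Then $\hat f_j\star g(Z_j)=\sum_{l\ge1}\E_j\psi_{j,l}$ and $|\E_j\psi_{j,l}|\le\varphi(l)$. By MIX, $|\E_k\psi_{k+m,l}-\psi_l^\circ|\le\varphi(m)$. Letting $m\to\infty$ gives $|\psi_l^\circ|\le\varphi(l)$. Therefore $\sum_l|\psi_l^\circ|\le3\tau$ and
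\[
\sum_{m,l\ge1}|\E_k\psi_{k+m,l}-\psi_l^\circ|\le2\sum_{m,l\ge1}\varphi(\max(m,l))\le4\tau^2 .
\]

(b) Write $f_k=f(Z_k)$ and $b_k=f_kf_k^\top+f_k\hat f_k^\top+\hat f_kf_k^\top$. By (a), applied in the trace norm, $b_k/\tau$ is regular with mean $\Sigma(f)/\tau$. Since $\hat f_{k-1}=\E_{k-1}[f_k+\hat f_k]$,
\[
\E_{k-1}[m_k(f)m_k(f)^\top]=\E_{k-1}[b_k+\hat f_k\hat f_k^\top]-\hat f_{k-1}\hat f_{k-1}^\top .
\]
It remains to take $V_k(f)=\sum_{j\ge1}\E_k[b_{k+j}-\Sigma(f)]-\hat f_k\hat f_k^\top$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $(b_k)$ be balanced, let $(y_k)$ be adapted, and let $s<t$. Put $M_{s,t}=\sum_{k=s+1}^tm_k(b)\star y_{k-1}$. Then
\begin{gather}
\sum_{k=s+1}^tb_k\star y_{k-1}=M_{s,t}+\hat b_s\star y_s-\hat b_t\star y_t+\sum_{k=s+1}^t\hat b_k\star(y_k-y_{k-1}),\label{eq:S1}\\
|M_{s,t}|\le C\tau\Big(|y_s|+\sum_{k=s+1}^{t-1}|y_k-y_{k-1}|\Big)\qquad\text{if }t-s\le\tau,\label{eq:S2}\\
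\|M_{s,t}\|_p\le C\sqrt{p\tau(t-s+\tau)}\,\Big(\max_{s\le k\le t}\|y_k\|_p+\tau\max_{s<k\le t}\|y_k-y_{k-1}\|_p\Big).\label{eq:S3}
\end{gather}
In \eqref{eq:S3}, $p\ge2$ and the product takes values in $\R^d$.
\end{lemma}
\begin{proof}
Identity \eqref{eq:S1} is a summation by parts. By telescoping, a sum of at most $\tau$ consecutive terms $m_k(b)$ has norm at most $C\tau$. Writing $y_{k-1}$ as $y_s$ plus increments then gives \eqref{eq:S2}. For \eqref{eq:S3}, cut $(s,t]$ into $\lceil(t-s)/\tau\rceil$ blocks of length at most $\tau$, and apply \eqref{eq:rio} and \eqref{eq:S2} to the block sums.
\end{proof}

\section{Bias decomposition}
In this appendix we write $x_k=x_k^{(\beta)}$, $\eps_k=\eps(Z_k)$, $\tA_k=\tA(Z_k)$ and $\mathbf F_k=F(\theta^{(\beta)}_{k-1},Z_k)$. Since $|\mathbf F_k|\le L(1+|x_{k-1}|)$,
\begin{equation}\label{eq:gronwall}
|x_{k+j}-x_k|\le C\beta j(1+|x_k|)\qquad\text{whenever }\beta jL\le1 .
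\end{equation}

\subsection{Proof of Proposition~\ref{prop:last}}\label{app:last}
Let $b\ge1$ be an integer to be chosen. Put $\ell=b\tau$ and $s=\beta\ell$, and suppose $sL\le1$. Until $b$ is fixed, constants do not depend on it. Let $y_k=x_k-\beta\hat\eps_k$, so that $|y_k-x_k|\le Cs$. By \eqref{eq:gronwall},
\[
y_{k+\ell}=y_k-\beta\sum_{j=k+1}^{k+\ell}\big\{m_j(\eps)+F(\ts+x_k,Z_j)-\eps_j\big\}+O\big(s^2(1+|x_k|)\big).
\]
Given $\mathcal F_k$, the function $F(\ts+x_k,\cdot)-\eps$ is bounded by $L|x_k|$ and has $\pi$-mean $h(\ts+x_k)$. By MIX and the Lipschitz property of $h$,
\[
\E_ky_{k+\ell}=y_k-sh(\ts+y_k)+O\big((s/b+s^2)|y_k|+s^2\big).
\]
By A2, $|y-sh(\ts+y)|_Q\le(1-as+Cs^2)|y|_Q$. We fix $b$ large, depending on $L,a,\kappa$. For small $s$ we get
\[
|\E_ky_{k+\ell}|_Q\le(1-0.9as)|y_k|_Q+Cs^2,\qquad|y_{k+\ell}-\E_ky_{k+\ell}|_Q\le Cs(1+|y_k|_Q).
\]
Let $u_k=\||y_k|_Q\|_q$. If $qs$ is small enough, \eqref{eq:rio} gives
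\[
u_{k+\ell}^2\le\big((1-0.9as)u_k+Cs^2\big)^2+Cqs^2(1+u_k^2)\le(1-as)u_k^2+Cqs^2 .
\]
Thus $u_k^2\le e^{-a\beta k}u_0^2+Cqs$ when $k$ is a multiple of $\ell$. The other times follow from \eqref{eq:gronwall}. \qed

\subsection{Proof of Proposition~\ref{prop:expansion}}\label{app:expansion}
Put $\gamma=\alpha\tau$, $n_1=\lceil n_0/2\rceil$ and $\mathcal E=p\tau+N(p\gamma)^2$. We write $X\approx Y$ if $\|X-Y\|_p\le C\mathcal E$. We will often use that
\[
N\ge1/\alpha\ge p\tau,\qquad\beta\le\beta\tau\le2\gamma,\qquad p\gamma\sqrt{p\tau N}\le\mathcal E .
\]
By \eqref{eq:regime} and Proposition~\ref{prop:last},
\begin{equation}\label{eq:mom}
\|x_k\|_{4p}\le C\sqrt{p\gamma}\qquad\text{for }k\ge n_1 .
\end{equation}
In this proof, $\sum$ without limits runs over $k=n_0+1,\dots,n$, and $x$ stands for $x_{k-1}$ inside a sum. By \eqref{eq:mom}, $\sum O(|x|^4+\gamma^2)\approx0$. By Young's inequality, this covers summands of size $\gamma|x|^2(1+|x|)$ and $\gamma^2(1+|x|)^3$.

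We apply Lemma~\ref{lem:sum} with $y_k=x_k^{\otimes j}$, $0\le j\le3$. The tensors carry the projective norm, so $j$-linear maps act on them with their operator norm. By \eqref{eq:mom}, $\|y_k\|_p\le C(p\gamma)^{j/2}$ and, for $j\ge1$, $\|y_k-y_{k-1}\|_p\le C\alpha(p\gamma)^{(j-1)/2}$. For balanced $(b_k)$ and $n_1\le s<t$, this gives
\begin{equation}\label{eq:Bj}
\Big\|\sum_{k=s+1}^tb_k[x^{\otimes j}]\Big\|_p\le C\sqrt{p\tau(t-s+\tau)}\,(p\gamma)^{j/2}+C\mathbf 1\{j\ge1\}(t-s)\gamma(p\gamma)^{(j-1)/2}.
\end{equation}
The first term bounds the martingale and boundary terms of \eqref{eq:S1}. The second bounds its last sum. Finally, summing the recursion \eqref{eq:sa} gives
\begin{equation}\label{eq:basic}
\bA\sum x=\beta^{-1}(x_{n_0}-x_n)-\sum(\mathbf F_k-\bA x).
\end{equation}

\paragraph{Step 1: terms with a factor $\gamma$.}
Insert $\mathbf F_k-\bA x=\eps_k+\tA_kx+O(|x|^2)$ in \eqref{eq:basic}. By \eqref{eq:mom} and \eqref{eq:Bj}, we get $\|\sum x\|_p\le C(\sqrt{p\tau N}+Np\gamma)$. Hence $\gamma\sum x\approx0$. Together with \eqref{eq:Bj} for $j=0,1$, this shows that for regular sequences $(b_k)$ with mean $\bar b$,
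\begin{equation}\label{eq:reg}
\gamma\sum b_k\approx\gamma N\bar b\quad\text{(vector-valued $b_k$)},\qquad\gamma\sum b_kx\approx0\quad\text{(matrix-valued $b_k$)}.
\end{equation}
The same holds with $\beta$ or $\beta\tau$ in place of $\gamma$.

\paragraph{Step 2: centered coefficients.}
Let $f$ be centered, bounded by $C$, with values in symmetric $j$-linear maps. We claim that
\begin{align}
\sum f(Z_k)[x^{\otimes j}]&\approx0&&(j=2,3),\label{eq:c23}\\
\sum f(Z_k)x&\approx\sum m_k(f)x-\beta N\sum_{l\ge1}\E[f(Z_l^\circ)\eps(Z_0^\circ)]&&(j=1).\label{eq:c1}
\end{align}
For $j=3$ this follows from \eqref{eq:Bj}. For $j=2$, the martingale and boundary terms of \eqref{eq:S1} are $\approx0$, and
\[
\hat f_k[x_k^{\otimes2}-x^{\otimes2}]=-2\beta\hat f_k[x,\eps_k]+O\big(\gamma|x|^2+\gamma^2(1+|x|)^2\big).
\]
For $j=1$, the boundary terms are $\approx0$, and
\[
\hat f_k(x_k-x)=-\beta\hat f_k\eps_k-\beta\hat f_kF_1(Z_k)x+O(\gamma|x|^2).
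\]
In both cases we conclude by Lemma~\ref{lem:second}(a) and \eqref{eq:reg}.

\paragraph{Step 3: constant coefficients.}
Let $T:\R^d\to\R^d$ be a deterministic homogeneous polynomial of degree $2$ or $3$ and norm at most $C$. Put $T^\sharp(x)=\int_0^\infty T(e^{-t\bA}x)\,dt$. By \eqref{eq:stab}, this polynomial has norm at most $C$. It satisfies $\nabla T^\sharp(x)\bA x=T(x)$. Expand $T^\sharp(x_k)-T^\sharp(x_{k-1})$, divide by $\beta$ and sum. The boundary terms have $L^p$ norm at most $Cp\gamma/\alpha=Cp\tau$. The third-order terms are $O(\gamma^2(1+|x|)^3)$. Therefore
\begin{equation}\label{eq:flow}
\sum T(x)\approx-\sum\nabla T^\sharp(x)(\mathbf F_k-\bA x)+\frac\beta2\sum\nabla^2T^\sharp(x)[\mathbf F_k,\mathbf F_k].
\end{equation}

Suppose first that $T$ is cubic. The first summand on the right is $\nabla T^\sharp(x)(\eps_k+\tA_kx)+O(|x|^4)$, which is covered by \eqref{eq:c23}. The second is $\frac\beta2\nabla^2T^\sharp(x)[\eps_k,\eps_k]+O(\gamma|x|^2(1+|x|))$, which is covered by \eqref{eq:reg}. Thus $\sum T(x)\approx0$. Combining this with \eqref{eq:c23}, we get
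\begin{equation}\label{eq:cubic}
\sum g(Z_k)[x^{\otimes3}]\approx0\qquad\text{for every $g$ bounded by $C$, centered or not.}
\end{equation}

Now take $T(x)=\pi(F_2)[x^{\otimes2}]$, so that $T^\sharp=P$. We have
\begin{align*}
\nabla P(x)(\mathbf F_k-\bA x)&=\nabla P(x)\big(\eps_k+\tA_kx+F_2(Z_k)[x^{\otimes2}]\big)+O(|x|^4),\\
\tfrac12\nabla^2P[\mathbf F_k,\mathbf F_k]=P(\mathbf F_k)&=P(\eps_k)+\nabla P(\eps_k)F_1(Z_k)x+O(|x|^2).
\end{align*}
By \eqref{eq:reg}, \eqref{eq:c23}, \eqref{eq:flow} and \eqref{eq:cubic},
\begin{equation}\label{eq:quad}
\sum\pi(F_2)[x^{\otimes2}]\approx-\sum\nabla P(x)\eps_k+\beta N\pi(P\circ\eps).
\end{equation}

\paragraph{Step 4: conclusion.}
Expand $\mathbf F_k$ to third order. Use \eqref{eq:c23}, \eqref{eq:cubic} and \eqref{eq:quad}, and then \eqref{eq:c1} with $f=B$. This gives
\[
\sum(\mathbf F_k-\bA x)\approx\sum\{\eps_k+B(Z_k)x\}+\beta N\pi(P\circ\eps)\approx\sum\{m_k(\eps)+m_k(B)x\}-\beta N\bA\Delta .
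\]
Substituting in \eqref{eq:basic} proves \eqref{eq:expansion}. \qed

\section{Rosenthal-type comparison inequality}\label{app:compare}
Here we prove Proposition~\ref{prop:compare}. In this appendix constants depend only on $C_0$. Put $p'=p-2$ and $\nu^2=4pR$, so that $\nu\ge2p$. For $y\in\R^d$ and symmetric $D$ with $|D|_1\le2R$, define
\[
\rho(y)^2=|y|^2+\nu^2,\qquad H(y)=\Id+p'\frac{yy^\top}{\rho(y)^2},\qquad\Psi(y,D)=\rho(y)^2+\ip{H(y)}{D},\qquad\Phi=\Psi^{p/2}.
\]
We have $\Id\preceq H\preceq(p-1)\Id$, and hence $\rho^2/2\le\Psi\le3\rho^2/2$. Differentiation shows that, in operator norm,
\begin{equation}\label{eq:dH}
|\nabla H(y)[u]|\le Cp'|u|/\rho(y),\qquad|\nabla^2H(y)[u,u]|\le Cp'|u|^2/\rho(y)^2 .
\end{equation}

\begin{lemma}\label{lem:taylor}
Let $y,u\in\R^d$, and let $D,D'$ be symmetric with $|D|_1\le2R$ and $|D+D'|_1\le2R$. Put $s=|u|+|D'|_1$ and $\chi=1+|D|_1/\nu$. Functions without arguments are evaluated at $(y,D)$. Then $\Phi(y+u,D+D')\ge e^{-Cs}\Phi$, and
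\[
\Phi(y+u,D+D')=\Phi+\ip{\nabla_y\Phi}{u}+\frac p2\Psi^{p/2-1}\big\{\ip{H}{uu^\top+D'}+E\big\},
\]
where
\[
|E|\le Ce^{Cs}(E_1+E_2),\qquad E_1=p'\sqrt p\,\chi\,\frac{\ip{H}{uu^\top}^{1/2}}{\rho},\qquad E_2=\frac{p^3\chi^2}{\nu^2}.
\]
\end{lemma}
\begin{proof}
In this proof $\lesssim$ hides a factor $Ce^{Cs}$. Put $b=\ip{H}{uu^\top}^{1/2}$. Then
\begin{equation}\label{eq:b}
|u|\le b\le\sqrt p\,|u|,\qquad|\ip yu|\le\rho b/\sqrt{p-1}.
\end{equation}
For $t\in[0,1]$ let $\rho_t=\rho(y+tu)$. Then $\rho_t\ge\nu\ge2p$ and $\rho_t\ge\rho/(1+|u|)$. By \eqref{eq:dH} and $pR\le\rho_t^2$,
\[
\Big|\frac{d}{dt}\log\Psi(y+tu,D+tD')\Big|\le\frac{C}{\rho_t^2}\Big(\rho_t|u|+\frac{pR|u|}{\rho_t}+p|D'|_1\Big)\le\frac{Cs}{\rho_t}.
\]
Write $\Psi(y+u,D+D')=\Psi\cdot(1+\vartheta)$. The last bound gives $|\log(1+\vartheta)|\le Cs/p$, which proves the first claim. It also gives $|\vartheta|\lesssim1/\rho\le1/p$. By Taylor's formula,
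\begin{equation}\label{eq:power}
\Phi(y+u,D+D')-\Phi=\frac p2\Psi^{p/2-1}\Big\{\Psi\vartheta+\frac{p'}4\Psi\vartheta^2+E_3\Big\},\qquad|E_3|\lesssim p'p\,\Psi|\vartheta|^3 .
\end{equation}
We treat the three terms in the braces in turn. By \eqref{eq:dH},
\[
\Psi\vartheta=\ip{\nabla_y\Psi}{u}+|u|^2+\ip H{D'}+E_4,\qquad|E_4|\lesssim p'\Big(\frac{|u|^2|D|_1}{\rho^2}+\frac{|u||D'|_1}{\rho}\Big)\lesssim E_1 .
\]
Moreover $\ip{\nabla_y\Psi}{u}=2\ip yu+\ip{\nabla H[u]}{D}$. Hence $\Psi\vartheta=2\ip yu+\omega$ with $|\omega|\lesssim p\chi$, and
\[
\frac{p'}4\Psi\vartheta^2=p'\frac{\ip yu^2}{\rho^2}-p'\frac{\ip yu^2\ip HD}{\rho^2\Psi}+p'\frac{\ip yu\,\omega}{\Psi}+\frac{p'\omega^2}{4\Psi}.
\]
The first term on the right and $|u|^2$ add up to $\ip H{uu^\top}$. By \eqref{eq:b}, the second is at most $Cp'b^2\chi/\rho\lesssim E_1$ in absolute value, the third is $\lesssim E_1$, and the fourth is $\lesssim E_2$. Finally,
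\[
|E_3|\lesssim p'p|\vartheta|\,\frac{\ip yu^2+\omega^2}{\Psi}\lesssim\frac{p'b^2}{\rho}+\frac{p'\omega^2}{\Psi}\lesssim E_1+E_2 .
\]
Substituting these estimates in \eqref{eq:power} completes the proof.
\end{proof}

\begin{lemma}\label{lem:average}
Let $y$ be a Gaussian vector with any mean and any covariance, possibly zero. Let $D$ be a fixed symmetric matrix with $|D|_1\le2R$, and put $Y=(\E\Phi(y,D))^{2/p}$. Then, for every fixed $v\succeq0$,
\[
p'\,\E\big[\Psi^{p/2-1}\ip Hv^{1/2}/\rho\big]\le Cp\,Y^{(p-4)/4}\big(\E[\Psi^{p/2-1}\ip Hv]\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
For $p=2$ the left side vanishes. For $p\ge4$, use the Cauchy--Schwarz inequality together with $\E[\Psi^{p/2-1}\rho^{-2}]\le\frac32\E\Psi^{p/2-2}\le\frac32Y^{p/2-2}$.

Let $2<p<4$ and $\varrho^2=\E\rho^2$. In this range $\Tr v\le\ip Hv\le3\Tr v$ and $Y\le\frac32(\E\rho^4)^{1/2}\le C\varrho^2$. It is therefore enough to prove
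\begin{equation}\label{eq:small}
\E\rho^{p-2}\ge c\varrho^{p-2},\qquad p'\,\E\rho^{p-3}\le C\varrho^{p-3}.
\end{equation}
We use a small-ball estimate. It is a special case of the Carbery--Wright inequality \cite{CW} and has a short direct proof. For a real Gaussian variable $g$ with mean $\mu$ and variance $\sigma^2$, and for $t>0$,
\[
\E e^{-tg^2}=(1+2t\sigma^2)^{-1/2}\exp\Big(-\frac{t\mu^2}{1+2t\sigma^2}\Big)\le(1+2t\,\E g^2)^{-1/2}.
\]
Multiply these bounds over the principal axes of $y$ and the constant coordinate $\nu$. This gives $\E e^{-t\rho^2}\le(1+2t\varrho^2)^{-1/2}$. Taking $t=(r\varrho)^{-2}$, we obtain $\PP(\rho\le r\varrho)\le2r$ for all $r>0$.

The choice $r=1/4$ proves the first bound in \eqref{eq:small}. For $p\ge3$ the second is Jensen's inequality. For $p<3$ it follows from
\[
\E(\varrho/\rho)^{3-p}\le1+2\int_1^\infty t^{-1/(3-p)}\,dt\le1+2/p' .\qedhere
\]
\end{proof}

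\begin{proof}[Proof of Proposition~\ref{prop:compare}]
\emph{Parameters.} Put $\sigma=\|S^{1/2}G\|_p$ and
\[
q_i^2=\nu^2+\sigma^2\min(K,J-i),\qquad\eta_i=\frac{\nu^2}{2q_0q_i}\in(0,1/2].
\]
For $i<J$ we have $q_i^2\ge q_0^2\min(K,J-i)/K$. By \eqref{eq:gauss}, $\sigma^2\le pC_0$, so $q_J^2\ge cq_0^2/K$. Hence $\sum_{i=1}^J1/q_i\le CK/q_0$. Since $p^3K\le p^2R^2\le\nu^4$, it follows that
\begin{equation}\label{eq:sums}
\sigma^2\sum_{i=1}^J\eta_i\le C\nu^2,\qquad p^3\sum_{i=1}^J\Big(\frac1{\eta_iq_i^2}+\frac1{\nu^2}\Big)\le\frac{Cp^3K}{\nu^2}\le C\nu^2 .
\end{equation}
Fix a sign $\varsigma\in\{-1,1\}$ and put $\mu_i=\iota_i(1+\varsigma\eta_i)$. The sequence $\eta_i$ is non-decreasing, so $\sum_{i\ge2}|\mu_i-\mu_{i-1}|\le2$. Let $g_i\sim\mathcal N(0,\mu_iS)$ be independent of each other and of $\mathcal G_J$. Set $M_i=\sum_{j\le i}d_j$, $G_i=\sum_{j>i}g_j$ and $y_i=M_{i-1}+G_i$. Define
\[
X_i=\E\Phi(y_i,\mu_iD_{i-1}),\qquad X_i^+=\E\Phi(y_i+d_i,\mu_iD_i),\qquad X_i^-=\E\Phi(y_i+g_i,\mu_iD_{i-1}).
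\]

\emph{One replacement.} Let $v_i=\E[d_id_i^\top\mid\mathcal G_{i-1}]$ and $\chi_i=1+\mu_i|D_{i-1}|_1/\nu$. By assumption, $\|\chi_i^2\|_{p/2}\le C$. Expand $X_i^\pm$ at $(y_i,\mu_iD_{i-1})$ using Lemma~\ref{lem:taylor}, and condition on $\mathcal G_{i-1}$ and $G_i$. The terms linear in $d_i$ and $g_i$ vanish. For $X_i^+$ the quantity $s$ is bounded. For $X_i^-$ we use the Cauchy--Schwarz inequality and the fact that each exponential moment of $|g_i|$ is bounded in terms of $\Tr S$. By \eqref{eq:corrector},
\[
v_i+\mu_i\big(\E[D_i\mid\mathcal G_{i-1}]-D_{i-1}\big)-\mu_iS=-\varsigma\eta_iv_i+(1+\varsigma\eta_i)e_i .
\]
Consequently,
\begin{multline}\label{eq:onestep}
\varsigma(X_i^+-X_i^-)\le\frac p2\,\E\Big[\Psi^{p/2-1}\Big\{-\eta_i\ip H{v_i}+2p|e_i|_1\\
+Cp'\sqrt p\,\chi_i\frac{\ip H{v_i}^{1/2}+\ip HS^{1/2}}{\rho}+\frac{Cp^3\chi_i^2}{\nu^2}\Big\}\Big].
\end{multline}
Let $\E'$ denote integration over $G_i$ only, and put $Y_i=(\E'\Phi(y_i,\mu_iD_{i-1}))^{2/p}$. By symmetry of $G_i$, we have $\E'|y_i|^p\ge\E|G_i|^p$. Also $\|G_i\|_p^2\ge\frac12\sigma^2\min(K,J-i)$. Hence $Y_i\ge cq_i^2$. For $v\in\{v_i,S\}$, Lemma~\ref{lem:average} and Young's inequality give
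\[
Cp'\sqrt p\,\chi_i\,\E'\big[\Psi^{p/2-1}\ip Hv^{1/2}/\rho\big]\le\eta_i\E'\big[\Psi^{p/2-1}\ip Hv\big]+\frac{C'p^3\chi_i^2}{\eta_iq_i^2}\,Y_i^{p/2-1}.
\]
For $v=v_i$, the first term on the right cancels the negative term of \eqref{eq:onestep}. For $v=S$, we use $\ip HS\le\Tr S+p|S|\le C\sigma^2$. Note that $\E'\Psi^{p/2-1}\le Y_i^{p/2-1}$ and $\E Y_i^{p/2}=X_i$. By H\"older's inequality,
\[
\varsigma(X_i^+-X_i^-)\le CpX_i^{1-2/p}a_i,\qquad a_i=\eta_i\sigma^2+p\big\||e_i|_1\big\|_{p/2}+p^3\Big(\frac1{\eta_iq_i^2}+\frac1{\nu^2}\Big).
\]
The first claim of Lemma~\ref{lem:taylor} gives $X_i^\pm\ge cX_i$. By the mean value theorem,
\begin{equation}\label{eq:roots}
\varsigma\big\{(X_i^+)^{2/p}-(X_i^-)^{2/p}\big\}\le Ca_i .
\end{equation}

\emph{Summation.} For $i\ge2$, the numbers $(X_i^-)^{2/p}$ and $(X_{i-1}^+)^{2/p}$ are the $L^{p/2}$ norms of $\Psi(M_{i-1}+G_{i-1},\mu D_{i-1})$ for $\mu=\mu_i$ and $\mu=\mu_{i-1}$. They differ by at most $pR|\mu_i-\mu_{i-1}|$. By \eqref{eq:sums}, $\sum_ia_i\le C\nu^2$. Summing \eqref{eq:roots}, we obtain
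\[
\varsigma\big\{\|\Psi(M_J,\mu_JD_J)\|_{p/2}-\|\Psi(G_0,\mu_1D_0)\|_{p/2}\big\}\le C\nu^2 .
\]
We have $|\Psi(y,D)-|y|^2|\le2\nu^2$. By \eqref{eq:sums}, $\|G_0\|_p^2=\sigma^2\sum_i\mu_i=K\sigma^2+O(\nu^2)$. Hence $\varsigma(\|M_J\|_p^2-K\sigma^2)\le C\nu^2$ for both signs $\varsigma$.
\end{proof}

\section{Results for the Richardson-Romberg procedure}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We keep the notation $\gamma$, $n_1$, $\mathcal E$ of Appendix~\ref{app:expansion} and write $\gp=\gp_p(U)$. By Lemma~\ref{lem:second}(b) and \eqref{eq:gauss}, $\gp\le C\sqrt{p\tau/N}$.

\paragraph{Step 0: reduction to \eqref{eq:regime}.}
Proposition~\ref{prop:last} always gives $\|\RR-\ts\|_p\le C(\sqrt{p\gamma}+\Rtr)$. If $\alpha N<1$, then $\rr^2\ge p\tau/N\ge p\gamma$ and $\gp\le C\rr$, so \eqref{eq:main} holds. If $\alpha N\ge1$ but the last condition of \eqref{eq:regime} fails, then $\gp\le C\sqrt{p\gamma}\le C\Rtr$, and \eqref{eq:main} holds again.

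We may therefore assume \eqref{eq:regime}, and \eqref{eq:mom} is available for both step sizes. In this proof, $X\approx Y$ means $\|X-Y\|_p\le C(\mathcal E+N\Rtr)$.

\paragraph{Step 1: the boundary terms.}
Fix $\beta\in\{\alpha,2\alpha\}$ and $t\in\{n_0,n\}$, and write $x_k=x_k^{(\beta)}$. Unrolling the recursion gives
\[
\frac{x_t}\beta=\frac{\Gamma_\beta^{t-n_1}x_{n_1}}\beta-\sum_{k=n_1+1}^t\Gamma_\beta^{t-k}\{m_k(\eps)+r_k\},\qquad r_k=\hat\eps_{k-1}-\hat\eps_k+\tA(Z_k)x_{k-1}+O(|x_{k-1}|^2).
\]
The first term has $L^p$ norm at most $Ce^{-a\alpha n_0/4}\sqrt{p\tau/\alpha}\le CN\Rtr$. Let $T_j=\sum_{k=t-j+1}^tr_k$ for $j\le t-n_1$. By \eqref{eq:mom} and \eqref{eq:Bj},
\[
\|T_j\|_p\le C\big(\tau+\sqrt{p\tau(j+\tau)p\gamma}+jp\gamma\big)\le Cp\tau(1+\alpha j).
\]
Summation by parts gives
\[
\sum_{k=n_1+1}^t\Gamma_\beta^{t-k}r_k=\Gamma_\beta^{t-n_1}T_{t-n_1}+\beta\bA\sum_{j=1}^{t-n_1}\Gamma_\beta^{j-1}T_j .
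\]
By \eqref{eq:stab}, this has $L^p$ norm at most $Cp\tau$. Now define
\[
W_k^{(\beta)}=\Gamma_\beta^{(n_0-k)_+}-\Gamma_\beta^{n-k},\qquad W_k=2W_k^{(\alpha)}-W_k^{(2\alpha)},\qquad w_k=2x_k^{(\alpha)}-x_k^{(2\alpha)} .
\]
We apply Proposition~\ref{prop:expansion} to both step sizes. The terms containing $\Delta$ cancel, and we obtain
\begin{equation}\label{eq:mart}
N\bA(\RR-\ts)\approx-\sum_{k=n_1+1}^n\big\{W_km_k(\eps)+\mathbf 1\{k>n_0\}m_k(B)w_{k-1}\big\}.
\end{equation}

\paragraph{Step 2: blocks and truncated iterates.}
Let $K=\lfloor N/\tau\rfloor$, $K_0=\lfloor(n_0-n_1)/\tau\rfloor$ and $J=K_0+K$. Then $1\le K\le J\le2K$. For $0\le i\le J$ put
\[
t_i=n_0+(i-K_0)\tau,\qquad\mathcal G_i=\mathcal F_{t_i},\qquad\iota_i=\mathbf 1\{i>K_0\}.
\]
We write $\sum_{(i)}$ for the sum over $t_{i-1}<k\le t_i$. Two error scales will appear:
\[
\omega_i=e^{-a\alpha|t_i-n_0|/2}+e^{-a\alpha(n-t_i)/2},\qquad\varpi_i=\gamma+|x_{t_i}^{(\alpha)}|^2+|x_{t_i}^{(2\alpha)}|^2 .
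\]
By \eqref{eq:stab} and \eqref{eq:mom},
\begin{equation}\label{eq:scales}
|W_{k+1}-W_k|\le C\alpha,\qquad|W_{t_i}-\iota_i\Id|\le C\omega_i,\qquad\sum_i\omega_i\le C/\gamma,\qquad\|\varpi_i\|_p\le Cp\gamma .
\end{equation}

Fix $\beta\in\{\alpha,2\alpha\}$, and let $\hat A_k$ denote $\hat f_k$ for $f=\tA$. Define
\[
y_i=x_{t_i}-\beta(\hat\eps_{t_i}+\hat A_{t_i}x_{t_i}),\qquad\bar y_i=\bar y_i^{(\beta)}=\frac{y_i}{\max(1,|y_i|)} .
\]
Then $|y_i-x_{t_i}|\le C\gamma(1+|x_{t_i}|)$. For small $c_0$, the quantities $1+|y_i|$ and $1+|x_{t_i}|$ are therefore comparable. With $x=x_{t_{i-1}}$, the bound \eqref{eq:gronwall} gives $|y_i-y_{i-1}|\le C\gamma(1+|x|)$ and
\begin{equation}\label{eq:yinc}
y_i-y_{i-1}=-\beta\tau\bA x-\beta\sum\nolimits_{(i)}\{m_k(\eps)+m_k(\tA)x\}+O(\gamma\varpi_{i-1}).
\end{equation}
We claim that
\begin{equation}\label{eq:ybar}
\begin{gathered}
|\bar y_i-x_{t_i}|\le C\varpi_i,\qquad|\bar y_i-\bar y_{i-1}|\le C\gamma,\\
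\E[\bar y_i\mid\mathcal G_{i-1}]-\bar y_{i-1}=-\beta\tau\bA\bar y_{i-1}+O(\gamma\varpi_{i-1}).
\end{gathered}
\end{equation}
The first bound follows from $|\bar y_i-y_i|\le|y_i|^2$. The second follows from $|\bar y_i-\bar y_{i-1}|\le2|y_i-y_{i-1}|/\max(1,|y_{i-1}|)$. For the third, there are two cases. If $|y_{i-1}|\le1/2$, then neither $y_{i-1}$ nor $y_i$ is truncated, and we use \eqref{eq:yinc} and the first bound. Otherwise $\varpi_{i-1}\ge c$, and all terms are $O(\gamma)$.

Now set
\[
\bar w_i=2\bar y_i^{(\alpha)}-\bar y_i^{(2\alpha)},\qquad u_i=\gamma^{-1}\bA^{-1}\big(2\bar y_i^{(\alpha)}-\tfrac12\bar y_i^{(2\alpha)}\big).
\]
We have $|\bar y_i|\le1$ and $|\bar y_i|^2\le|y_i|^2\le C\varpi_i$. Together with \eqref{eq:scales} and \eqref{eq:ybar}, this yields
\begin{gather}
|\bar w_i|\le3,\qquad|\bar w_i-\bar w_{i-1}|\le C\gamma,\qquad|\bar w_i|^2+|\bar w_i-w_{t_i}|\le C\varpi_i,\label{eq:w}\\
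|u_i|\le C/\gamma,\qquad|u_i-u_{i-1}|\le C,\qquad\|u_i\|_p^2\le Cp/\gamma,\label{eq:u}\\
u_{i-1}-\E[u_i\mid\mathcal G_{i-1}]=\bar w_{i-1}+O(\varpi_{i-1}).\label{eq:slow}
\end{gather}

\paragraph{Step 3: freezing the coefficients.}
Put $\Omega=U\bA^{-1}$ and
\[
d_i=\tau^{-1}\Omega\sum\nolimits_{(i)}\big\{W_{t_i}m_k(\eps)+\iota_im_k(B)\bar w_{i-1}\big\},\qquad1\le i\le J .
\]
These are martingale differences for $(\mathcal G_i)$, and $|d_i|\le C$ by \eqref{eq:S2}. The two incomplete blocks $(n_1,t_0]$ and $(t_J,n]$ contribute at most $C\tau$ to the $L^p$ norm of \eqref{eq:mart}. On block $i$, freezing the coefficients causes the error
\[
\sum\nolimits_{(i)}\big\{(W_k-W_{t_i})m_k(\eps)+\iota_im_k(B)(w_{k-1}-\bar w_{i-1})\big\}.
\]
This is again a martingale difference. By \eqref{eq:S2}, \eqref{eq:scales}, \eqref{eq:w} and $\|w_k-w_{k-1}\|_p\le C\alpha$, its $L^p$ norm is at most $C\tau p\gamma$. By \eqref{eq:rio}, the sum of these errors has norm at most $C\sqrt{pJ}\,\tau p\gamma\le C\mathcal E$. Therefore
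\begin{equation}\label{eq:frozen}
NU(\RR-\ts)\approx-\tau\sum_{i=1}^Jd_i .
\end{equation}

\paragraph{Step 4: the corrector.}
For $w\in\R^d$, consider the centered function $f_w(z)=\Omega(\eps(z)+B(z)w)$. By \eqref{eq:scales},
\[
d_i=\iota_i\tau^{-1}\sum\nolimits_{(i)}m_k(f_w)\big|_{w=\bar w_{i-1}}+O(\omega_i).
\]
By Lemma~\ref{lem:second}(b), $\tau^{-1}\Sigma(f_w)$ and $\tau^{-2}V_k(f_w)$ are polynomials of degree at most two in $w$, and their trace norms are at most $C(1+|w|)^2$. By polarization, they are $C$-Lipschitz on $\{|w|\le3\}$, and
\[
\tau^{-1}\Sigma(f_w)=S+\mathcal Lw+O(|w|^2),\qquad S=\tau^{-1}U\Sigma_\infty U^\top .
\]
Here $\Tr S\le C$, and $\mathcal L$ is a deterministic linear map into symmetric matrices with $|\mathcal Lw|_1\le C|w|$. In this step, matrix errors are measured in the trace norm.

We use orthogonality of martingale differences and sum Lemma~\ref{lem:second}(b) over the block. With the $\mathcal G_{i-1}$-measurable value $w=\bar w_{i-1}$, this gives
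\[
\E[d_id_i^\top\mid\mathcal G_{i-1}]=\iota_i\Big\{S+\mathcal Lw+\tau^{-2}\big(V_{t_{i-1}}(f_w)-\E[V_{t_i}(f_w)\mid\mathcal G_{i-1}]\big)\Big\}+O(\omega_i+|w|^2).
\]
Define
\[
D_i=\tau^{-2}V_{t_i}(f_w)\big|_{w=\bar w_i}+\mathcal Lu_i .
\]
By \eqref{eq:w}, replacing $\bar w_{i-1}$ by $\bar w_i$ in $\tau^{-2}V_{t_i}$ costs $O(\gamma)$. By \eqref{eq:slow}, $\mathcal L\bar w_{i-1}=\mathcal Lu_{i-1}-\E[\mathcal Lu_i\mid\mathcal G_{i-1}]+O(\varpi_{i-1})$. Hence \eqref{eq:corrector} holds with $|e_i|_1\le C(\omega_i+\varpi_{i-1})$. By \eqref{eq:scales} and \eqref{eq:u},
\[
|D_i-D_{i-1}|_1\le C,\qquad|D_i|_1\le\frac C\gamma,\qquad\big\||D_i|_1\big\|_p^2\le\frac{Cp}\gamma,\qquad\sum_i\big\||e_i|_1\big\|_{p/2}\le C\Big(Kp\gamma+\frac1\gamma\Big).
\]

\paragraph{Step 5: conclusion.}
Since $Kp\gamma+1/\gamma\ge\max(p,\sqrt{pK})$, Proposition~\ref{prop:compare} applies with $R=C(Kp\gamma+1/\gamma)$. Put $\mathsf m=(\tau/N)\|\sum_id_i\|_p$. We get
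\[
\Big|\mathsf m^2-\frac{K\tau}N\gp^2\Big|\le\frac{Cp\tau^2R}{N^2}\le C\rr^2 .
\]
Under \eqref{eq:regime}, we have
\begin{equation}\label{eq:rrange}
2(p\tau/N)^{3/2}\le\rr^2\le2p\tau/N\le2 .
\end{equation}
Thus $(1-K\tau/N)\gp^2\le Cp\tau^2/N^2\le C\rr^2$, and so $|\mathsf m^2-\gp^2|\le C\rr^2$. It follows that
\[
|\mathsf m-\gp|\le C\min(\rr,\rr^2/\gp)\le C\rr^2/(\rr+\gp).
\]
By \eqref{eq:frozen}, $\|U(\RR-\ts)\|_p$ differs from $\mathsf m$ by at most $C\{p\tau/N+(p\gamma)^2+\Rtr\}$. Finally, \eqref{eq:rrange} and $\gp\le C\sqrt{p\tau/N}$ give $p\tau/N\le C\rr^2/(\rr+\gp)$. This proves \eqref{eq:main}. \qed

\subsection{Proofs of Corollaries~\ref{cor:opt} and~\ref{cor:hp}}\label{app:cor}
In Corollary~\ref{cor:opt} we have $p\alpha\tau=(\alpha N)^{-1}=\sqrt\lambda$. Hence $\rr^2=2\lambda^{3/2}$, $(p\alpha\tau)^2=\lambda$ and $\Rtr\le Me^{-a/(4\sqrt\lambda)}\le CM\lambda$. Since $\gp\le C\sqrt\lambda$, Theorem~\ref{thm:main} gives
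\[
\big|\|U(\RR-\ts)\|_p-\gp\big|\le CM\lambda^{3/2}/(\lambda^{3/4}+\gp).
\]
This implies \eqref{eq:squared}, because $|x^2-\gp^2|\le|x-\gp|(2\gp+|x-\gp|)$. It implies \eqref{eq:min}, because $\gp^2\ge c\lambda|U\Sigma_\infty U^\top|/\tau$ by \eqref{eq:gauss}.

For Corollary~\ref{cor:hp}, Markov's inequality gives $|X|\le\delta^{-1/p}\|X\|_p$ with probability at least $1-\delta$, and our choice of $p$ gives $(2/\delta)^{1/p}=\sqrt e$. The second bound follows from \eqref{eq:min} with $U=\Id$ and from \eqref{eq:gauss}. For the first, take $U=uu^\top$ and use $\E|g|^p\le2(p/e)^{p/2}$ for $g\sim\mathcal N(0,1)$. This moment bound follows by integrating $|g|^p\le(\sqrt p/e)^pe^{\sqrt p|g|}$. \qed

\section{Proof of the lower bounds}\label{app:lower}
Here we prove Proposition~\ref{prop:lower}. All constants are absolute, and we recall that $\tau=4\ell$. Write $N\RR=(\Theta_1,\Theta_2,\Theta_3)$. If $Y_0=0$ and $Y_k=(1-\beta)Y_{k-1}-\beta b_k$, then
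\begin{equation}\label{eq:scalar}
\sum_{k=n_0}^{n-1}Y_k=-\sum_{k=1}^nW_k^{(\beta)}b_k,\qquad W_k^{(\beta)}=(1-\beta)^{(n_0-k)_+}-(1-\beta)^{n-k}.
\end{equation}

The times at which the chain is redrawn cut the time axis into \emph{runs}. Given these times, the values of $\xi$ and of $\zeta$ on the runs are independent random signs. Partition the time axis into consecutive \emph{cells} of $3\ell$ steps. Call a cell \emph{good} if it has a redraw among its first $\ell$ steps, none among the next $\ell-1$, and at least one among the rest. Cells are good independently of each other, with probability at least $(1-1/e)^2/e$. A good cell contains an entire run of length at least $\ell$.

\paragraph{The boundary effect.}
The second coordinate at step size $\beta$ equals the first coordinate at step size $2\beta$. By \eqref{eq:scalar}, $\Theta_1-\Theta_2$ is linear in the $\xi_k$. When $2\le\alpha j\le3$, the coefficient of $\xi_{n-j}$ is
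\[
2(1-\alpha)^j-3(1-2\alpha)^j+(1-4\alpha)^j\ge(1-\alpha)^j(2-3e^{-2})\ge c .
\]
This time window contains $m\ge c/(\alpha\ell)$ cells, and $m\ge p$ if $p\alpha\tau$ is small enough. With probability at least $c$, at least $cm$ of these cells are good. On this event, given the redraw times, $\Theta_1-\Theta_2$ is a sum of independent signs with at least $cm$ coefficients exceeding $c\ell$.

The $L^p$ norm of such a sum is non-decreasing in the absolute value of each coefficient. Moreover, a sum of $m'$ independent signs has $L^p$ norm at least $c\sqrt{m'\min(p,m')}$ for $p\ge2$ \cite{Hit}. Hence
\begin{equation}\label{eq:l1}
\|\Theta_1-\Theta_2\|_p^2\ge c\ell^2pm\ge cp\ell/\alpha .
\end{equation}

\paragraph{The multiplicative noise.}
Apply \eqref{eq:scalar} to the third coordinate. It shows that $\Theta_3$ is bilinear in $(\zeta,\xi)$, and that the coefficient of $\zeta_k\xi_{k-1-j}$ is
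\[
2\alpha\big\{W_k^{(\alpha)}(1-\alpha)^j-W_k^{(2\alpha)}(1-2\alpha)^j\big\}.
\]
Consider the region $N/4\le n-k\le N/2$ and $1\le\alpha j\le2$. Since $\alpha N\ge8$, in this region $k-1-j\ge1$ and $W_k^{(\alpha)}\ge1-e^{-2}$. Also $W_k^{(2\alpha)}\le1$ and $(1-2\alpha)^j\le e^{-1}(1-\alpha)^j$. So the coefficient is at least $c\alpha$.

In the variables $(k,k-1-j)$, the region contains at least $cN/(\alpha\ell^2)$ products of two distinct cells. In each product, both cells are good with probability at least $c$. In that case the corresponding pair of runs has total coefficient at least $c\alpha\ell^2$. Given the redraw times, the products of a value of $\zeta$ on one run and a value of $\xi$ on one run are orthonormal. Therefore
\begin{equation}\label{eq:l2}
\|\Theta_3\|_p^2\ge\E\Theta_3^2\ge c\,\frac N{\alpha\ell^2}(\alpha\ell^2)^2=cN\alpha\ell^2 .
\end{equation}
The bounds \eqref{eq:l1} and \eqref{eq:l2} prove \eqref{eq:lower1}.

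\paragraph{The Gaussian direction.}
By \eqref{eq:scalar}, $\Theta_1=-\sum_{k=n_0+1}^n\xi_k+\sum_{k=1}^nb_k\xi_k$, where $|b_k|\le C$ and $\sum_k|b_k|\le C/\alpha$. The covariances $\E\xi_j\xi_k=(1-1/\ell)^{|j-k|}$ have row sums at most $2\ell$. Hence
\[
\E\Theta_1^2=N(2\ell-1)+O(\ell^2+\ell/\alpha)=N(2\ell-1)+O(\ell/\alpha).
\]
Since $\gp_2(U_t)^2=t^2(2\ell-1)/(4N)$, we conclude that
\[
\|U_t\RR\|_2^2-\gp_2(U_t)^2\ge\|U_0\RR\|_2^2-Ct^2\frac{\tau}{\alpha N^2}.
\]
For $t\le t_0$ with $t_0$ small, \eqref{eq:lower2} follows from \eqref{eq:lower1} with $p=2$. \qed

\end{document}
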